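# Resilient Averaging with Polylogarithmic Communication on Unknown Strongly Robust Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safi and Dibaji showed that the regular nodes of a strongly $(2f+1)$-robust digraph can average their initial values despite $f$-local Byzantine adversaries, without knowing the topology. Their algorithm makes every node relay every regular value. We show that, under the same graph condition, each node needs to transmit only $f^{O(1)}\log^7\bar N$ words in total, where $\bar N$ is a known bound on the number $N$ of nodes. We assume that the network is synchronous and that each node knows the labels of its in- and out-neighbors. The regular nodes stop with the same exact average, to which each adversarial node contributes at most one safe value. The algorithm uses no cryptography. It is deterministic for $f\ge3$, and randomized with error probability at most $\bar N^{-\log_2\bar N}$ for $f\in\{1,2\}$. We also prove that if nodes broadcast with no knowledge of their outgoing links, then polynomial-time exact averaging on these graphs requires $N^{1-o(1)}$ bits from some node, for every fixed $f$.

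## I. Introduction

Averaging is a basic task in networked control and sensing. In a reliable network it is cheap, because partial sums can be merged as they travel. A Byzantine node, which may lie and may tell different lies to different neighbors, can corrupt every partial sum that it handles. This paper asks whether a network with one-way links and unknown topology can still merge partial sums safely.

Iterations that discard extreme values achieve resilient consensus, but do not preserve the average [2]. Linear iterations recover the average when the nodes know the whole graph [3]. Safi and Dibaji [1] removed the need for this knowledge with their Secure Accepting and Broadcasting Algorithm (SABA), which runs certified propagation [4], [5] from all nodes at once. Their main theorem concerns strongly $(2f+1)$-robust digraphs, a class introduced in [6]. It states that, under $f$-local attacks, every regular node retrieves all regular values within $2N-1$ steps and can therefore average them. The exact graph condition for certified propagation is given in [7].

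Retrieval makes each node transmit about $N$ values. Yuan and Ishii [8] point to the cost of collecting all values, and they avoid retrieval by detecting misbehavior. However, their adversaries must send the same message to all neighbors, and their nodes know the topology within two incoming hops. Aggregation with little communication has also been studied for crash failures on undirected graphs [9], [10], with cryptography [11], [12], and in networks where any two nodes can communicate [13]. We know of no published exact averaging algorithm for unknown digraphs with Byzantine nodes in which every node transmits $o(N)$ values.

We give such an algorithm under the graph condition and the adversarial model of [1]. Our contributions are as follows.

1. The total transmission of a node drops from about $N$ words to $f^{O(1)}\log^7\bar N$ words (Theorem 1). This includes all the work of finding routes. The algorithm is deterministic for $f\ge3$ and randomized for $f\in\{1,2\}$.
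2. The regular nodes stop with identical outputs, even when an adversary shows different initial values to different neighbors.
3. We assume that a node knows the labels of its out-neighbors. SABA does not need this; it is assumed in [8] and is automatic on undirected graphs. Theorem 2 shows that, with no knowledge of outgoing links, nearly linear communication is unavoidable for polynomial-time broadcast algorithms.

The price is a factor $f^{O(1)}\log^7\bar N$ in the number of rounds. The gain is asymptotic, and we have not optimized the exponents.

Two obstacles are specific to this setting. First, a node receives no acknowledgments, so it cannot tell where its data go. Second, routes that avoid the adversaries must be found although neither the adversaries nor the graph can be learned. Our solutions use several known tools: phase-king agreement [14], bisection of conflicting claims [15], merging of trees [17], count-min sketches [18], [19], and iterative reweighting [20]. The elimination tournament of Hofmeister et al. [16] is the closest precedent for Section III-B.

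Section II fixes the model. Section III develops the algorithm and proves the main theorem. Section IV gives the lower bounds, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Graph Theory

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph without self-loops on $\mathcal V=\{1,\dots,N\}$. The in- and out-neighbors of node $i$ form the sets $\mathcal N_i^-$ and $\mathcal N_i^+$.

**Definition 1** (Strong robustness [1], [6]). For $r\le\lceil N/2\rceil$, the digraph is *strongly $r$-robust* if every nonempty $S\subseteq\mathcal V$ contains a node $i$ with $|\mathcal N_i^-\setminus S|\ge r$ or $\mathcal V\setminus S\subseteq\mathcal N_i^-$.

### B. Adversarial Model

Before the execution, $\mathcal V$ is split into a nonempty set $\mathcal R$ of regular nodes and a set $\mathcal A$ of adversarial nodes. The set $\mathcal A$ is *$f$-local*: $|\mathcal N_i^-\cap\mathcal A|\le f$ for all $i\in\mathcal R$, where $f\ge1$. Adversarial nodes have unlimited computing power. They see the graph, all values, all messages and all past coin tosses, and they may send anything on each outgoing link. We call a set of nodes *clean* if it is contained in $\mathcal R$.

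**Lemma 1.** Let $\mathcal D$ be strongly $(2f+1)$-robust. Then $N\ge4f+1$ and $|\mathcal A|\le f$, and any set of at most $f+1$ nodes has a regular common out-neighbor.

*Proof.* The bound on $N$ follows from $2f+1\le\lceil N/2\rceil$. Apply Definition 1 to $S=\mathcal R$. No regular node has $2f+1$ in-neighbors in $\mathcal A$, so some regular node has all of $\mathcal A$ as in-neighbors. Hence $|\mathcal A|\le f$.

Now let $|X|\le f+1$ and take $S=\mathcal V\setminus(X\cup\mathcal A)$. This set is nonempty, and its complement has at most $2f+1$ nodes. Either alternative in Definition 1 therefore gives a node of $S$ that has all of $X\cup\mathcal A$ as in-neighbors. ∎

### C. Problem Statement

Time proceeds in synchronous rounds. A regular node $i$ knows its label, the set $\mathcal I\subset\mathbb R$ of safe values, its value $x_i\in\mathcal I$, the numbers $f$ and $\bar N\ge N$, and the sets $\mathcal N_i^-$ and $\mathcal N_i^+$. In each round it may broadcast one message to its out-neighbors. To address one of them, it attaches that neighbor's label. A receiver knows which in-neighbor sent each message.

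Put $L=\lceil\log_2\bar N\rceil$. A *word* holds $O(L)$ bits or one sum of at most $\bar N^2$ safe values. If $\mathcal I$ consists of $b$-bit integers, a word has $O(b+L)$ bits. Ill-formed messages count as missing, and a sum that overflows its format is replaced by zero. The *load* of an algorithm is the largest number of words that a regular node broadcasts during a whole execution.

**Definition 2** (Exact resilient averaging). All regular nodes must stop with the same output
$$
\frac1{|\mathcal P|}\sum_{u\in\mathcal P}z_u,\qquad \mathcal R\subseteq\mathcal P\subseteq\mathcal V,
$$
where $z_u=x_u$ for $u\in\mathcal R$ and $z_u\in\mathcal I$ for $u\in\mathcal P\setminus\mathcal R$. An adversarial node that never transmits must not belong to $\mathcal P$.

Thus an adversary can only choose one safe value or abstain. As in [1], the first option cannot be prevented, since an adversary may simply follow the protocol.

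## III. Resilient Averaging without Retrieval

Throughout this section, $\mathcal D$ is strongly $(2f+1)$-robust. We build a short list of subnetworks, each of which claims to add up all the values. At least one of them will be correct, although no node knows which. Their disagreements are then resolved in public.

### A. Announcements and Searches

An *announcement* is specified by a set $Y$ of labels and a set of legal messages, both known to all regular nodes. Some nodes of $Y$ *speak*. The announcement begins with the following *relay*, a form of certified propagation that lasts $\bar N$ rounds.

1. In the first round, each speaker broadcasts its message and accepts it. Any other node that receives a legal message from an in-neighbor in $Y$ accepts one such message.
2. A node repeats its accepted message once, in the round after accepting it. A node that has not yet accepted a message accepts one when $f+1$ in-neighbors have repeated it.

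The nodes $1,\dots,4f+1$ then form a committee and run the phase-king protocol [14]. Each member starts with its accepted message, or with $\bot$ if it has none. Each transmission by a member $c$ is carried out by a relay with $Y=\{c\}$.

In phase $j=1,\dots,f+1$, all members send their values, and then member $j$ sends the most frequent value that it received. A member adopts a value that it received from at least $3f+1$ members, if there is one. Otherwise it adopts the value proposed by member $j$. After the last phase the members send their values again, and every node takes the majority as the *result*.

**Lemma 2.** An announcement of $w$ words has load $O(f^2w)$ and takes $O(f\bar N)$ rounds. All regular nodes obtain the same result. Moreover:

- (i) if no node of $Y$ speaks, the result is $\bot$;
- (ii) if a regular node of $Y$ speaks $v$, and no node of $Y$ speaks another legal message, the result is $v$.

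*Proof.* Any $f+1$ in-neighbors of a regular node include a regular one. By induction, every message accepted by a regular node in a relay was spoken by a node of $Y$.

Suppose a regular node $u$ speaks. Let $S$ be the set of regular nodes that have accepted nothing by the end of some round, and suppose $S\ne\emptyset$. Then $u\notin S$, and $u$ has no out-neighbor in $S$. By Definition 1, some node of $S$ has $2f+1$ in-neighbors outside $S$. At least $f+1$ of these are regular, so this node accepts in the next round. Hence all regular nodes accept within $N$ rounds. This proves (i) and (ii) for the relay, and it shows that the messages of regular committee members reach everyone.

The committee has at least $3f+1$ regular members, so a phase preserves their unanimity. Some phase has a regular leader $j$. If a regular member receives a value $3f+1$ times in that phase, then $j$ receives it at least $2f+1$ times and proposes it. This phase therefore creates unanimity, and the final majority gives the common value to all nodes. There are $O(f^2)$ relays, arranged in $O(f)$ parallel batches. ∎

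All decisions about which subroutine to run next will depend only on results of announcements. The regular nodes therefore follow a common schedule.

A *poll* is an announcement whose only legal message is "yes". Consider a property that each node can check for itself. To *search* $Y$ for this property, traverse the binary tree of dyadic subintervals $J$ of $\{1,\dots,2^L\}$ depth first, visiting upper halves first. At $J$, run a poll on $Y\cap J$ in which the nodes with the property speak. Descend only after a "yes", and return the first single label whose poll gives "yes".

**Lemma 3.** A search uses $O(fL)$ polls. A returned label belongs to a node of $Y$ that is adversarial or has the property. If some regular $u\in Y$ has the property, a label at least $u$ is returned.

*Proof.* The last two claims follow from Lemma 2. An interval that gives "yes" and is explored without success contains an adversarial node. There are at most $f(L+1)$ such intervals, and all other visited "yes" intervals lie on the final path. ∎

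The algorithm starts by searching $\{1,\dots,\bar N\}$ for the property that every node has. If $N'$ is returned, then $U=\{1,\dots,N'\}$ satisfies $\mathcal R\subseteq U\subseteq\mathcal V$.

### B. Averaging from a List of Collectors

**Definition 3.** A *collector* consists of publicly known sets $Y,Q\subseteq U$ with $|Q|\le f$, together with a *summation procedure*. The procedure starts from vectors held by the nodes of $Y$ and gives all regular nodes a common result. The collector is *sound* if:

- $Y$ is clean;
- the result is always the sum of the vectors;
- every regular node outside $Y\cup Q$ has an out-neighbor in $Y$.

The labels in $Q$ are *exempt*: their values will be announced individually. The set $Q$ grows during the following algorithm.

**Algorithm 1** (Averaging). Perform Steps 1–3 for each collector in a given list, and then perform Step 4.

1. *Deposit.* Each node of $Y$ stores its own value. Every other node sends its value to its smallest out-neighbor in $Y$, if it has one. A node of $Y$ stores at most one safe value addressed to it by each in-neighbor in $U\setminus Y$. Let $\mu_u$ be the number of nodes of $Y$ that store a value for $u$.

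2. *Count.* Fix a prime $p\in(\bar N,2\bar N]$. Use the summation procedure to obtain
$$
\sum_{u\in U\setminus Q}(\mu_u-1)u^j \bmod p,\qquad j=0,\dots,2f-1. \tag{1}
$$
If a vector in $\mathbb F_p^{U\setminus Q}$ with at most $f$ nonzero entries has these power sums, add its support to $Q$.

3. *Total.* Each $u\in Q$ announces its value, with $\mathcal I$ as the set of legal messages. Put $a_u=(1,z)$ if the result is $z$, and $a_u=(0,0)$ if it is $\bot$. A node makes this announcement at most once in the whole execution. The collector's *claim* for an interval $J\subseteq U$ is
$$
\bigl(|J\setminus Q|,\ \Sigma_J\bigr)+\sum_{u\in J\cap Q}a_u, \tag{2}
$$
where $\Sigma_J$ is its reported sum of the values stored for labels in $J\setminus Q$. A missing report counts as zero. Obtain its claim for $U$.

4. *Duels.* While two remaining collectors have different claims for $U$, bisect as follows. Obtain both claims for the lower half of the current interval, infer those for the upper half by subtraction, and enter a half on which they differ. On reaching a single label $u$, obtain $a_u$. Each of the two collectors whose claim for $u$ differs from $a_u$ receives a *strike*, adds $u$ to its set $Q$, and renews its claim for $U$. Remove any collector with $f+1$ strikes.

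When all remaining collectors claim the same pair $(n,\Sigma)$, output $\Sigma/n$.

**Proposition 1.** For a list of $m$ collectors, Algorithm 1 uses $m$ deposits and $O(fmL)$ summations and announcements of $O(f)$ words each. If some collector is sound, it achieves exact resilient averaging.

*Proof.* Every duel gives a strike, so there are at most $(f+1)m$ duels. This proves the cost bound.

Consider a sound collector. It has $\mu_u=1$ for all regular $u\notin Q$, so the vector $(\mu_u-1)_{u\in U\setminus Q}$ has at most $f$ nonzero entries. Any $2f$ columns of the Vandermonde system (1) are independent, so this vector is the only solution in Step 2. Since $0\le\mu_u<p$, every label outside the enlarged set $Q$ has exactly one stored value.

The claims (2) of this collector are therefore the true interval sums of a table with one entry for each label in $U$. The entry is $(1,x_u)$ if $u$ is regular. If $u$ is adversarial, it is $(0,0)$ or $(1,z)$ with $z\in\mathcal I$, and it is $(0,0)$ if $u$ never transmits. Strikes preserve these properties.

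A strike against this collector can occur only at an adversarial label outside $Q$, and that label then enters $Q$. The collector thus receives at most $f$ strikes and is never removed. The final common claim is the sum of its table. ∎

### C. Building Forests without Acknowledgments

Fix a publicly known set $Y\subseteq U$. In this subsection the nodes of $Y$ ignore all other nodes. They maintain a forest in which each node is either a root or has an out-neighbor in $Y$ as its parent.

In a *tree sum*, every node first broadcasts the label of its parent. It then waits for a vector from each child, adds its own vector, and sends the result to its parent. If $Y$ is clean, every root learns the sum over its tree within $\bar N$ rounds.

An *exit* of a root is an out-neighbor that lies in $Y$ but outside the root's tree. A root is *open* if it has an exit, and *closed* otherwise. We want to attach open roots to their exits. The difficulty is that a node does not know which tree it belongs to, and a root cannot afford to list its tree. Instead, a root will place weight on its out-neighbors and measure how much fails to come back.

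Fix a prime $q\in[36L^2,72L^2]$. Let $P_u\in\mathbb F_q[X]$ be the polynomial whose coefficients are the $L$ binary digits of $u-1$. Two distinct polynomials of this form agree at fewer than $L$ points.

**Algorithm 2** (Forest). Initially every node is a root. Perform $2L$ phases. At the start of a phase, every root $\rho$ becomes active, with interval $J=\{1,\dots,2^L\}$ and scale $\theta=2^L$. Repeat Steps 1–3 a total of $2L$ times, and then perform Step 4.

1. Each active root $\rho$ broadcasts $(J,\theta)$. This places weight $1/\theta$ on each of its out-neighbors in $Y\cap J$. Let $J^0,J^1$ be the halves of $J$. An out-neighbor in $Y\cap J^b$ adds $1/\theta$ to its counter $(b,\alpha,P_\rho(\alpha))$ for every $\alpha\in\mathbb F_q$. The $2q^2$ counters start from zero in each repetition and are added by a tree sum.

2. Let $C$ be the array obtained by an active root $\rho$, and put $n_b=|\mathcal N_\rho^+\cap Y\cap J^b|$. The root computes
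$$
\Delta=\sum_{b,\beta}C(b,0,\beta)-\frac{n_0+n_1}{\theta},\qquad
\hat e_b=n_b-\theta\min_\alpha C(b,\alpha,P_\rho(\alpha)).
$$

3. If $\Delta>8L$, the root *gives up* for this phase. Otherwise, it replaces $J$ by a half $J^b$ with $\hat e_b>0$ if there is one, and it halves $\theta$ if there is none. It becomes inactive when it gives up, when $|J|=1$, or when $\theta<1$.

4. Each root with $|J|=1$ takes the node in $J$ as its parent. On each resulting cycle, the node with the largest label deletes its parent pointer.

To implement Step 4, run a tree sum with empty reports. The nodes that never hear from all their children are exactly those on cycles. They all start as candidates, and they process the $L$ digits of $u-1$ for their labels $u$, most significant first. For each digit, the candidates with digit $1$ send a pulse around their cycle, and the candidates with digit $0$ that hear it withdraw. A node transmits at most one pulse per digit, and each digit is allotted $\bar N$ rounds.

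**Proposition 2.** For every $Y$, Algorithm 2 has load $O(L^6)$ and takes $O(L^2\bar N)$ rounds. If $Y$ is clean, all roots of the final forest are closed. In particular, no two of them have a common out-neighbor in $Y$.

*Proof.* The costs follow from the fixed schedule, whose dominant part is $4L^2$ tree sums of $O(L^4)$ counters with $O(L)$ bits each.

Let $Y$ be clean, and consider a phase that starts with $K$ open roots. For an active root, let $e_b$ be the number of its exits in $J^b$. We maintain the invariant
$$
e_0+e_1\le\theta,\qquad\text{and}\qquad e_0+e_1>0\ \text{ if the root is open.} \tag{3}
$$
It holds at the start of the phase.

Let $\nu$ be the total weight that other roots place in the tree of $\rho$. The weight that $\rho$ places in its own tree within $J^b$ is $(n_b-e_b)/\theta$. Hence $\Delta=\nu-(e_0+e_1)/\theta$, and
$$
\nu-1\le\Delta\le\nu. \tag{4}
$$
If $\rho$ does not give up, then $\nu\le9L$. The weight from any other root enters $C(b,\alpha,P_\rho(\alpha))$ for fewer than $L$ values of $\alpha$. For some $\alpha$, the foreign contribution to this counter is therefore at most $L\nu/q\le1/4$. It follows that
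$$
e_b-\theta/4\le\hat e_b\le e_b.
$$
So a half with $\hat e_b>0$ contains an exit. If there is no such half, then $e_0+e_1\le\theta/2$. Both updates preserve (3).

Each update reduces $\log_2|J|+\log_2\theta$ by one, so all roots are inactive after $2L$ repetitions. By (3), every open root has then given up or found an exit. A closed root never takes a parent.

Weight enters a foreign tree only through exits. By (3), the values $\nu$ of all roots add up to at most $K$ in each repetition. By (4), at most $K/(8L)$ roots give up per repetition. Thus the number $g$ of open roots that give up during the phase is at most $K/4$.

Every cycle formed in Step 4 passes through at least two former roots and produces one new root. Closed roots stay closed, because their trees only grow. The number of open roots after the phase is therefore at most $g+(K-g)/2\le5K/8$. Since $2^L(5/8)^{2L}<1$, none remains at the end. ∎

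### D. Deterministic Collectors for $f\ge3$

Call $Y\subseteq U$ *thin* if some set of one or two nodes has no common out-neighbor in $Y\cap\mathcal R$. We *test* a set $Y$ as follows.

1. Search $U\setminus Y$ repeatedly for nodes with no out-neighbor in $Y$, excluding those already found. Stop when a search fails or $f+1$ labels have been found. Let $Q$ be the set found. If $|Q|=f+1$, report "thin" and stop.
2. Run Algorithm 2 and search $Y$ for a root $\rho$. If none is found, discard $Y$ and stop.
3. Search $Y\setminus\{\rho\}$ for a root $\rho'$. If none is found, return the collector $(Y,Q)$ whose summation procedure is a tree sum followed by an announcement by $\rho$.
4. Otherwise poll $Y$ for a node that has both $\rho$ and $\rho'$ as in-neighbors. Report "thin" if the result is $\bot$, and discard $Y$ if it is "yes".

**Lemma 4.** A report "thin" is always correct. If $Y$ is clean, the test reports "thin" or returns a sound collector.

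*Proof.* If $|Q|=f+1$, then $Q$ contains a regular node, and this node has no out-neighbor in $Y$. A report in Step 4 is correct by Lemma 2(ii).

Let $Y$ be clean and $|Q|\le f$. Every regular node outside $Y\cup Q$ has an out-neighbor in $Y$. In particular $Y\neq\emptyset$, so Step 2 finds a true root. If it is the only root, the returned collector is sound. Otherwise Step 3 finds a second root, and Proposition 2 shows that the poll gives $\bot$. ∎

It remains to choose a few sets to test. Put $k=\lfloor(f+1)/4\rfloor\ge1$, so that $4k\le f+1\le7k$.

Suppose $U$ is partitioned into intervals, called *blocks*. A *guess* is a set of at most $f$ blocks. Deleting these blocks leaves at most $f+1$ runs of consecutive blocks, some possibly empty. Group the runs from left to right, seven at a time. This divides the complement of the guess into at most $k$ sets, which we call its *parts*.

**Algorithm 3** (Deterministic collectors). Give every label in $U$ weight $1$, and repeat the following $4fL$ times.

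1. Let $w$ be the total weight. Scanning from left to right, cut $U$ into maximal blocks, each of which is a single label or has weight at most $w/(2f^2)$.
2. Test every set that is a part of some guess. Add all returned collectors to the list.
3. If there is a guess all of whose parts were reported thin, choose the first such guess in a fixed order. Double the weights in those of its blocks that contain more than one label.

**Proposition 3.** For $f\ge3$, Algorithm 3 performs $O(f^{17}L)$ tests, and its list contains a sound collector.

*Proof.* Two consecutive blocks together weigh more than $w/(2f^2)$, so there are at most $4f^2+1$ blocks. A part is an interval of blocks with at most six blocks removed. Hence each iteration tests $O(f^{16})$ distinct sets.

Suppose no sound collector is ever returned. In any iteration, let $G$ be the guess consisting of the blocks that meet $\mathcal A$. Its parts are clean, so all of them are reported thin. Step 3 therefore chooses some guess $G'$.

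The guesses $G$ and $G'$ have at most $2k$ parts together, and all these parts are thin. Their witnesses comprise at most $4k\le f+1$ nodes. By Lemma 1, these nodes have a regular common out-neighbor $v$. The node $v$ lies in none of the parts, so its block belongs to both $G$ and $G'$. This block contains $v$ and an adversarial label, so its weights are doubled.

Thus the weight of an adversarial label doubles in every iteration. After $4fL$ iterations, one of the at most $f$ adversarial labels has weight at least $2^{4L}$. On the other hand, each iteration multiplies the total weight by at most $1+1/(2f)$. The final total is at most $2^Le^{2L}<2^{4L}$, a contradiction. ∎

### E. Randomized Collectors for $f\in\{1,2\}$

The preceding proof needs regular common out-neighbors for sets of four nodes, which Lemma 1 does not provide when $f\le2$. We now use only pairs. We choose $Y$ at random and complete its forest with a few additional nodes.

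Put $t=8L+1$ and $s=\binom t2=4Lt$. For a set $X$ of nodes, let $Z(X)$ be the set of regular nodes with at least two in-neighbors in $X$. Call $Y$ *generic* if $Z(X)$ meets $Y$ whenever $|X|\le t$ and $|Z(X)|\ge s$.

**Algorithm 4** (Randomized collectors). Each of the nodes $1,\dots,f+1$ announces a uniformly random polynomial of degree less than $s$ over $\mathbb F_{2^L}$. Identify the labels with distinct field elements. Each announced polynomial divides $U$ into four classes according to the last two bits of its value.

For each class $Y$, run Algorithm 2. Call a node *stranded* if it is a root, or if it lies outside $Y$ and has no out-neighbor in $Y$. Then execute $\mathrm{Run}(\emptyset)$, where $\mathrm{Run}(F)$ starts with $X=W=\emptyset$ and proceeds as follows.

1. Search $U\setminus(F\cup W)$ for a node with two in-neighbors in $X$. If one is found, add it to $W$ and repeat this step.
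2. Search $U\setminus(F\cup X)$ for a stranded node with no out-neighbor in $W$. If one is found, add it to $X$ and return to Step 1.
3. Add the collector $(Y\cup X\cup W,\emptyset)$ to the list.

The run is aborted as soon as $|X|=t$ or $|W|=s$. Whether or not it is aborted, if $|F|<f$, it is followed by $\mathrm{Run}(F\cup\{v\})$ for every $v\in X\cup W$.

The summation procedure of the collector begins with a tree sum in $Y$. Each root outside $X$ passes its sum to its smallest out-neighbor in $W$; such sums are accepted only from nodes of $Y$. Each node of $X\cup W$ then announces its own vector (its tree's sum, if it is a root) plus the sums passed to it. The announced vectors are added.

**Proposition 4.** For $f\in\{1,2\}$, Algorithm 4 performs $O(L^4)$ runs. With probability at least $1-2^{-L^2}$, its list contains a sound collector.

*Proof.* For each class, the recursion has depth at most two and branching $O(L^2)$. This bounds the number of runs.

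One of the nodes $1,\dots,f+1$ is regular. Its polynomial assigns independent uniform classes to any $s$ distinct labels. The probability that one of its four classes is not generic is at most
$$
4N^t(3/4)^s\le4(81/128)^{Lt}\le2^{-L^2}.
$$
Assume all four are generic. Since $|\mathcal A|\le2$, one of them is clean; call it $Y$.

Start from $\mathrm{Run}(\emptyset)$ for this class. Whenever $X\cup W$ contains an adversarial node $v$, pass to $\mathrm{Run}(F\cup\{v\})$. After at most $f$ such moves we reach a run in which $F\subseteq\mathcal A$ and $X\cup W$ is clean. We show that this run returns a sound collector.

By Lemma 3, all nodes of $X$ are stranded and $W\subseteq Z(X)$. By Proposition 2, no two stranded nodes have a common out-neighbor in $Y$. Hence $Z(X)\cap Y=\emptyset$, and genericity gives
$$
|W|\le|Z(X)|<s.
$$
A node is added to $X$ only after the search in Step 1 has failed, that is, when $W=Z(X)$. The new node has no out-neighbor in $W$. By induction, no regular node has three in-neighbors in $X$. By Lemma 1, every pair in $X$ has a regular common out-neighbor, and these nodes must be different for different pairs. Therefore
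$$
\binom{|X|}2\le|Z(X)|<\binom t2.
$$
So $|X|<t$, and the run is not aborted.

When it ends, every regular stranded node belongs to $X$ or has an out-neighbor in $W$. Thus every regular node outside the clean set $Y\cup X\cup W$ has an out-neighbor in that set. Since $W\cap Y=\emptyset$ and $X\cap Y$ consists of roots, the summation procedure counts every vector exactly once. ∎

### F. Main Result

The complete algorithm determines $U$, builds a list of collectors by Algorithm 3 or 4, and runs Algorithm 1.

**Theorem 1.** Let $f\ge1$, let $\mathcal D$ be a strongly $(2f+1)$-robust digraph, and let the Byzantine nodes form an $f$-local set. Assume synchronous rounds, and assume that each regular node knows $f$, $\mathcal I$, a bound $\bar N\ge N$, its own label and the labels of its in- and out-neighbors. Then exact resilient averaging is achieved with load
$$
f^{O(1)}\log^7\bar N
$$
in $f^{O(1)}\bar N\log^7\bar N$ rounds. For $f\ge3$ the algorithm is deterministic. For $f\in\{1,2\}$ it is randomized and correct with probability at least $1-\bar N^{-\log_2\bar N}$.

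*Proof.* Correctness follows from Propositions 1, 3 and 4.

For $f\ge3$ there are $f^{O(1)}L$ tests. Each uses one forest and $O(f^2L)$ polls, so it has load $f^{O(1)}L^6$. Algorithm 1 adds load $f^{O(1)}L^2$.

For $f\le2$ there are $O(1)$ polynomials and forests, and $O(L^4)$ runs with $O(L^3)$ polls each. Algorithm 1 uses $O(L^5)$ summations with $O(L^2)$ announcements each. The total load is $O(L^7)$.

In both cases the execution consists of $f^{O(1)}L^7$ deposits, tree sums, pulse steps and announcements. Each takes $O(f\bar N)$ rounds. ∎

In SABA, every regular node transmits at least $N-f$ values, even if it never repeats one. For fixed $f$ and $\bar N$ polynomial in $N$, Theorem 1 replaces this linear load by a polylogarithmic one.

## IV. Lower Bounds

This section shows that retrieval must be abandoned, that linear time is needed for fixed $f$, and that some knowledge of outgoing links is necessary. All three statements hold with binary values and no adversary.

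Put $r=2f+1$. A node that broadcasts at most $B$ bits in $T$ rounds has at most $(2T+1)^B$ possible transmission histories, since each bit is described by its value and its round.

### A. Retrieval and Time

**Proposition 5.** For every $N\ge4f+1$ there is a strongly $r$-robust digraph on which the following hold for deterministic algorithms, even with known topology.

- (i) Retrieving all values in $T$ rounds requires some node to broadcast at least $(N-1)/(r\log_2(2T+1))$ bits.
- (ii) Exact averaging requires at least $(N-r)/r$ rounds.

*Proof.* Let each of the nodes $1,\dots,r$ have all other nodes as in-neighbors. Let each node $i>r$ have the in-neighbors $i-r,\dots,i-1$. If $S$ meets $\{1,\dots,r\}$, the second alternative of Definition 1 holds. Otherwise the smallest node of $S$ satisfies the first.

For retrieval, node $N$ must distinguish $2^{N-1}$ assignments from the histories of $r$ nodes. This proves (i). The average depends on $x_1$, and the distance from node $1$ to node $N$ is at least $(N-r)/r$. This proves (ii). ∎

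### B. Knowledge of Outgoing Links

Call an algorithm *blind* if each node knows only its label, its value, the labels of its in-neighbors, $f$ and $N$, and broadcasts the same message on all outgoing links. In particular, it does not know its out-degree. SABA is blind.

We use the discrepancy method [21], with the following estimate.

**Lemma 5.** For every even $h\ge2$ there is $c>0$ with the following property. Let $\xi$ be uniform on $\{\pm1\}^m$. Let $y_1,\dots,y_h$ be copies of $\xi$ in which every entry is independently replaced by $*$ with probability $\varepsilon\le1/2$. Then all functions $F_j:\{\pm1,*\}^m\to[-1,1]$ satisfy
$$
\Bigl|\mathbb E\Bigl[\prod_{u=1}^m\xi_u\prod_{j=1}^hF_j(y_j)\Bigr]\Bigr|\le(1-c\varepsilon)^m.
$$

*Proof.* First consider one coordinate. For $F:\{\pm1,*\}\to\mathbb R$, let $(SF)(z)=a+bz$ be the affine function with $(SF)(\pm1)=(1-\varepsilon)F(\pm1)+\varepsilon F(*)$.

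Let $\sigma_0=(\delta_1-\delta_{-1})/2$, where $\delta_z$ is the unit mass at $z$. Lagrange interpolation at $0,M/h,2M/h,\dots,M$ gives a signed measure $\sigma_1$ on these points that agrees with $\sigma_0$ on all polynomials of degree at most $h$. Its weights are $(\ell_i(h/M)-\ell_i(-h/M))/2$, where the $\ell_i$ are the Lagrange polynomials for $0,\dots,h$. These weights tend to zero as $M\to\infty$. Fix $M$ so that $\sigma_1$ has total variation at most $1/2$.

Choose $\beta\in(0,1]$ with $(1+\beta M)^h\le3/2$, and put
$$
\eta=\frac{\varepsilon(\beta/2)^h}{(1+M)^h},\qquad
\sigma=(1-\eta)\sigma_0+\eta\sigma_1,\qquad
\bar\sigma=(1-\eta)|\sigma_0|+\eta|\sigma_1|.
$$
We claim that
$$
\int(SF)^h\,d\bar\sigma\le(1-\eta/4)\,\mathbb E F^h, \tag{5}
$$
where the expectation is over one entry of $y_1$. Normalize so that $\mathbb EF^h=1$. Then $|a|,|b|\le\mathbb E|F|\le1$.

For real $v,v'$, the gap $(1-\varepsilon)v^h+\varepsilon v'^h-((1-\varepsilon)v+\varepsilon v')^h$ is concave in $\varepsilon$ and vanishes at $0$. At $\varepsilon=1/2$ it is at least $((v-v')/2)^h$, by the binomial theorem. It is therefore at least $2\varepsilon((v-v')/2)^h$ for $\varepsilon\le1/2$. One of the numbers $|F(\pm1)-F(*)|$ is at least $|b|$, so
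$$
\int(SF)^h\,d|\sigma_0|\le1-\varepsilon(b/2)^h.
$$
If $|b|\le\beta$, the left side of (5) is at most $1-\eta+3\eta/4$. If $|b|>\beta$, it is at most
$$
1-\varepsilon(\beta/2)^h+\eta(1+M)^h/2\le1-\eta/2.
$$
This proves (5).

Now let $g_j=S^{\otimes m}F_j$. Applying (5) one coordinate at a time gives $\int g_j^h\,d\bar\sigma^{\otimes m}\le(1-\eta/4)^m$. The copies are independent given $\xi$, so the expectation in the lemma equals $\int\prod_jg_j\,d\sigma_0^{\otimes m}$. The integrand has degree at most $h$ in each variable, so $\sigma_0$ may be replaced by $\sigma$. Since $|\sigma|\le\bar\sigma$, Hölder's inequality bounds the absolute value by $(1-\eta/4)^m$. Finally, $\eta/\varepsilon$ depends only on $h$. ∎

**Theorem 2.** Fix $f\ge1$ and $\gamma\in(0,1)$. Consider a blind algorithm that stops within $T$ rounds and in which every node broadcasts at most $B$ bits. Suppose that, with no adversary, it computes the exact average of binary values with probability at least $2/3$ on every strongly $(2f+1)$-robust digraph with $N$ nodes. Then
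$$
B=\Omega\bigl(N^{1-\gamma}/\log(2T+1)\bigr),
$$
where the constant depends only on $f$ and $\gamma$.

*Proof.* Let $N$ be large, and put $d=\lceil2/\gamma\rceil$, $h=2rd$, $m=N-h$ and $\varepsilon=N^{-\gamma}$. The nodes $1,\dots,h$ are *hubs*. They have value $0$ and have edges to all other nodes. The remaining $m$ nodes are *leaves*. They have independent uniform values, and their only in-neighbors are the hubs. Each edge from a leaf to a hub is omitted independently with probability $\varepsilon$.

Except with probability $Nh^d\varepsilon^d=O(1/N)$, every leaf misses fewer than $d$ hubs. In that case any set of at most $r$ leaves has at least $r$ hubs as common out-neighbors.

Such a graph is strongly $r$-robust. To see this, let $S\ne\emptyset$ and $S'=\mathcal V\setminus S$. If $S'$ contains $r$ hubs, every node of $S$ has $r$ in-neighbors outside $S$. Otherwise choose $\min\{r,|S'|\}$ nodes of $S'$. At least $r$ hubs receive edges from all the chosen leaves, and one of these hubs lies in $S$. It has all the chosen nodes as in-neighbors, as required.

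Put $\xi_u=(-1)^{x_u}$ for each leaf. The average determines $\prod_u\xi_u$, so the output of hub $1$ gives a guess $\Gamma\in\{\pm1\}$ for this product. By averaging, we can fix the algorithm's coins so that
$$
\mathbb E\Bigl[\Gamma\prod_u\xi_u\Bigr]\ge\frac13-O(1/N).
$$

Let $y_j$ be $\xi$ with the entries of the leaves that miss hub $j$ erased. Let $\tau$ be a joint transmission history of the hubs; there are at most $(2T+1)^{hB}$ of these. Because the algorithm is blind, the messages of a leaf are determined by its label, its value and $\tau$. Hence whether hub $j$ acts consistently with $\tau$ depends only on $y_j$. By induction on rounds, $\tau$ occurs exactly when all hubs act consistently with it.

Given $\tau$, the guess $\Gamma$ depends only on $y_1$. Thus $\Gamma$ times the indicator of $\tau$ has the form $\prod_jF_j(y_j)$. Summing Lemma 5 over $\tau$ gives
$$
\frac13-O(1/N)\le(2T+1)^{hB}e^{-c\varepsilon m}.
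$$
Taking logarithms proves the theorem. ∎

## V. Conclusion

On synchronous strongly $(2f+1)$-robust digraphs, exact resilient averaging requires neither retrieval of all values nor knowledge of the graph beyond each node's own neighbors. For fixed $f$, nodes that know their neighbors' labels need only polylogarithmic communication, while polynomial-time blind algorithms need nearly linear communication. We leave open whether randomization can be removed for $f\in\{1,2\}$, and whether a polylogarithmic load is possible under the weaker graph condition of [7].
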